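# Loewner Order and Strong Duality in Robust Semi-Definite Linear Programming under Compact Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Li showed that a feasible robust semi-definite program and its optimistic dual are in strong duality for all linear objectives exactly when a characteristic cone is closed and convex. This paper removes the convexity hypothesis and determines the cost of doing so. We consider $n\ge2$ variables, matrices of order $m\ge2$ and compact convex uncertainty sets. Let $r$ be the largest integer with $r\le m$ and $r(r+1)/2\le n$. To each set we attach an *order defect*, which for $n\ge3$ measures how far the set is from having a least (or greatest) element on every $r$-dimensional subspace. For independently varying data matrices, we prove that the optimistic dual reaches the robust value once each set is enlarged by nine times its defect, provided the enlarged problem is feasible and has a closed cone. No enlargement smaller than the defect works for all nominal data. We then characterize, also for coupled uncertainty, the sets for which closedness alone is equivalent to strong duality for all feasible nominal data. Finally, we work out this characterization for polytopes, for ellipsoids (when $n\ge3$) and for balls of unitarily invariant norms.

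**Key words.** Robust optimization, semi-definite programming, optimistic dual, strong duality, Loewner order, rank reduction.

**AMS subject classification.** 90C22, 90C25, 90C46

## 1 Introduction

A semi-definite linear program is specified by a vector $c\in\mathbb R^n$ and a tuple $A=(A_0,\dots,A_n)$ in the space $S^m$ of symmetric $m\times m$ matrices. It reads

$$\inf_{x\in\mathbb R^n}\{c^\top x: A(x)\succeq0\},\qquad A(x):=A_0+\sum_{i=1}^nx_iA_i .$$

Suppose that $A$ is only known to lie in a nonempty compact convex set $\mathcal V\subseteq(S^m)^{n+1}$. Put $I=\{0,\dots,n\}$ and $\langle M,F\rangle=\operatorname{Tr}(MF)$. The *robust counterpart* and the *optimistic dual* are

$$(RP)\qquad p(\mathcal V,c)=\inf\{c^\top x: A(x)\succeq0\ \ \forall A\in\mathcal V\},$$

$$(ODP)\qquad d(\mathcal V,c)=\sup\{-\langle A_0,F\rangle: A\in\mathcal V,\ F\succeq0,\ \langle A_i,F\rangle=c_i,\ i=1,\dots,n\}.$$

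One always has $d\le p$. We say that *strong duality* holds for $\mathcal V$ if, for every $c$, the two values agree and the supremum is attained when finite. The uncertainty is *independent* if $\mathcal V=\mathcal V_0\times\dots\times\mathcal V_n$, and *coupled* otherwise.

For scalar convex constraints with constraint-wise uncertainty, results of this kind go back to [2, 4, 10]; see also [15]. For semi-definite programs with independent uncertainty, Jeyakumar and Li [11] proved that, if (RP) is feasible, strong duality holds if and only if the *robust characteristic cone*

$$D(\mathcal V)=\{(\langle A_0,F\rangle+s,\langle A_1,F\rangle,\dots,\langle A_n,F\rangle): A\in\mathcal V,\ F\succeq0,\ s\ge0\}$$

is closed and convex. (We have changed the order and signs of their coordinates.) They showed that a robust Slater condition gives closedness and that spectral norm balls give convexity. Dinh, Long and Yao [8] proved the same equivalence for general conic constraints. Dinh, Goberna, López and Volle [7] characterized robust duality by $\varepsilon$-subdifferential formulas.

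These criteria concern one instance at a time. They do not say which uncertainty sets make the cone convex, or how much duality survives when it is not convex. For affine constraints, the sufficient condition for convexity in [8, Proposition 2.2(i)] is a restatement of convexity. The one in [11, Proposition 4.1] is not valid as stated (Example 3.1).

We answer both questions by fixing $\mathcal V$ and considering all translates $B+\mathcal V$, where $B\in(S^m)^{n+1}$ represents the nominal data. Leclère [13] recently took a similar point of view for affine recourse in two-stage linear programs. For static solutions of such programs, gaps were bounded by a measure of non-convexity in [5]. For semi-definite programs the answer depends on the Loewner order and on the Barvinok–Pataki number [1, 14]

$$r=\max\{k\le m: k(k+1)/2\le n\}.$$

Throughout, $m,n\ge2$. The remaining cases are elementary (Remark 3.1).

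First, for independent uncertainty, we define numbers $\beta_i\ge0$ depending only on $\mathcal V_i$ and $n$. Let $\mathcal V^\varepsilon$ be obtained by adding $[-\varepsilon_i,\varepsilon_i]I_m$ to each $\mathcal V_i$. If $\varepsilon_i\ge9\beta_i$ for all $i$, and the enlarged problem is feasible and has a closed cone, we prove that

$$p(\mathcal V,c)\le d(\mathcal V^\varepsilon,c)\le p(\mathcal V^\varepsilon,c)\quad\text{for all }c.$$

No convexity of either cone is assumed. Conversely, if the left inequality holds for all translates whose enlargement satisfies the Slater condition, then $\varepsilon_i\ge\beta_i$. Thus the enlargement is optimal within a factor of 9, for every choice of sets and in all dimensions.

Second, for independent or coupled uncertainty, we characterize the sets for which the word "convex" can be deleted from the theorem of [11] for all feasible translates. For independent uncertainty and $n\ge3$, the condition is the following: *on every $r$-dimensional subspace, $\mathcal V_0$ has a least element, and each of $\mathcal V_1,\dots,\mathcal V_n$ has a least and a greatest element.*

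Third, for independent uncertainty satisfying this condition, we show that the optimistic dual of a feasible problem reduces to one semi-definite program. We also find the exact enlargement needed for balls of any unitarily invariant norm. This extends the spectral norm theorem of [11] to sets that have no least element on $\mathbb R^m$.

Sections 2, 3 and 4 contain these three groups of results. Section 5 lists open questions, and the Appendix proves two lemmas on the order defect.

## 2 Duality for Robust SDPs without the Convexity Condition

Write $A[F]=(\langle A_i,F\rangle)_{i\in I}$ and $e_0=(1,0,\dots,0)\in\mathbb R^{n+1}$. For $y\in\mathbb R^{n+1}$ put $y(x)=y_0+\sum_{i\ge1}x_iy_i$. We call $\mathcal V$ *feasible* if (RP) has a feasible point. We call it *strictly feasible* if some $x$ satisfies $A(x)\succ0$ for all $A\in\mathcal V$; this is the robust Slater condition. Note that

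$$d(\mathcal V,c)=\sup\{t:(-t,c)\in D(\mathcal V)\}.\tag{2.1}$$

We use the following known facts. For independent uncertainty they are contained in [11, Theorems 2.1–2.3] and their proofs. For general $\mathcal V$, see [8, Corollaries 2.1 and 2.4, Proposition 2.2(ii)].

**Lemma 2.1.** *Let $\mathcal V$ be feasible.*

(i) *$y\in\overline{\operatorname{co}}\,D(\mathcal V)$ if and only if $y(x)\ge0$ for every feasible point $x$ of (RP).*

(ii) *Strong duality holds if and only if $D(\mathcal V)$ is closed and convex.*

(iii) *If $\mathcal V$ is strictly feasible, then $D(\mathcal V)$ is closed.*

The next lemma is the rank reduction argument of Barvinok and Pataki [1, 14], in a form that does not require an optimal solution.

**Lemma 2.2.** *Let $T\in(S^k)^{n+1}$ and $F\succeq0$. Suppose that, for some $\bar x$, we have $v^\top T(\bar x)v\ge0$ for all $v\in\operatorname{range}F$. Then there is $G\succeq0$ with*

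$$\operatorname{range}G\subseteq\operatorname{range}F,\qquad T[F]\in T[G]+\mathbb R_+e_0,\tag{2.2}$$

*whose rank $\rho$ satisfies $\rho(\rho+1)/2\le n$. If $F$ is diagonal, there is also a diagonal $G\succeq0$ of rank at most $n$ satisfying (2.2).*

*Proof.* Choose $G\succeq0$ of least rank $\rho$ subject to (2.2). For the second assertion, choose it among diagonal matrices. The symmetric (respectively, diagonal) matrices with range in $\operatorname{range}G$ form a space of dimension $\rho(\rho+1)/2$ (respectively, $\rho$).

Suppose this dimension exceeds $n$. Then the space contains $H\ne0$ with $\langle T_i,H\rangle=0$ for $i\ge1$ and $\langle T_0,H\rangle\le0$. If $H\succeq0$, then $\langle T_0,H\rangle=\langle T(\bar x),H\rangle\ge0$, so this number is zero and we replace $H$ by $-H$. Hence we may assume $H\not\succeq0$. For the largest $t$ with $G+tH\succeq0$, the matrix $G+tH$ satisfies (2.2) and has smaller rank, a contradiction. □

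For a nonempty compact convex set $\mathcal W\subseteq S^m$, define

$$g_{\mathcal W}(F)=\min_{W\in\mathcal W}\langle W,F\rangle,\qquad \varphi_{\mathcal W}(v)=\min_{W\in\mathcal W}v^\top Wv .$$

We omit the subscript when the set is clear. Both functions are continuous, and $\varphi(tv)=t^2\varphi(v)$.

**Definition 2.1. (Order Defect)** If $n\ge3$, then $\beta(\mathcal W)$ is the least $\beta\ge0$ such that, for every $r$-dimensional subspace $E\subseteq\mathbb R^m$, some $L\in\mathcal W$ satisfies

$$\varphi(v)\le v^\top Lv\le\varphi(v)+\beta\|v\|^2\qquad\forall v\in E.\tag{2.3}$$

If $n=2$, then $\beta(\mathcal W)$ is the least $\beta\ge0$ such that, for every two-dimensional subspace $E$, some $L\in S^m$ satisfies (2.3).

The least value exists by compactness, applied to each $E$. For $n\ge3$, $\beta(\mathcal W)=0$ says that the restrictions of the forms in $\mathcal W$ to any $r$-dimensional subspace have a least element. For independent uncertainty we put

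$$\beta_0=\beta(\mathcal V_0),\qquad\beta_i=\max\{\beta(\mathcal V_i),\beta(-\mathcal V_i)\},\quad i=1,\dots,n.$$

The next two lemmas are proved in the Appendix. For a subspace $E$, let $\mathcal G(E)$ be the set of matrices $G\succeq0$ with range in $E$ and rank at most $r$.

**Lemma 2.3.** *Let $\mathcal W,\mathcal W'\subseteq S^m$ be nonempty, compact and convex. All sums below are finite.*

(i) *If $n\ge3$, then*
$$\beta(\mathcal W)=\sup\Big\{g(F)-\sum_j\varphi(v_j): F=\sum_jv_jv_j^\top,\ \operatorname{Tr}F=1,\ \operatorname{rank}F\le r\Big\}.$$

(ii) *If $n=2$, then*
$$\beta(\mathcal W)=\sup\Big\{\varphi(a)+\varphi(b)-\sum_j\varphi(v_j): F=aa^\top+bb^\top=\sum_jv_jv_j^\top,\ \operatorname{Tr}F=1\Big\}.$$

(iii) *$\beta(M+t\mathcal W)=t\beta(\mathcal W)$ for $M\in S^m$ and $t>0$. Moreover,*
$$|\beta(\mathcal W+\mathcal W')-\beta(\mathcal W)|\le2\max_{W\in\mathcal W'}\|W\|_{\rm spec}.$$

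(iv) *$\beta(\mathcal W)=0$ if and only if there is $L\in S^m$ with $g(G)=\langle L,G\rangle$ for all $G\in\mathcal G(\mathbb R^m)$.*

For $n\ge3$, the defect involves only subspaces of dimension $r\le\sqrt{2n}$. The key estimate is that it controls subspaces of dimension $n$, with only a constant loss.

**Lemma 2.4.** *Let $\mathcal W$ be as above and let $\dim E\le n$. There is $L\in S^m$ such that $v^\top Lv\le\varphi(v)$ for all $v\in E$ and*

$$g(G)-9\beta(\mathcal W)\operatorname{Tr}G\le\langle L,G\rangle\le g(G)\qquad\forall G\in\mathcal G(E).$$

*The constant 9 can be replaced by 1 if $n=2$, or $r=m$, or $\varphi$ is a quadratic form.*

For $\varepsilon\in\mathbb R^{n+1}_+$ and any $\mathcal V$, put

$$\mathcal V^\varepsilon=\mathcal V+\{(t_0I_m,\dots,t_nI_m):|t_i|\le\varepsilon_i,\ i\in I\}.$$

**Theorem 2.1. (Duality without Convexity)** *Let $\mathcal V=\prod_{i\in I}\mathcal V_i$ with each $\mathcal V_i$ compact and convex, and let $\varepsilon_i\ge9\beta_i$ for all $i\in I$. If $\mathcal V^\varepsilon$ is feasible, then*

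$$\operatorname{co}D(\mathcal V)\subseteq D(\mathcal V^\varepsilon).$$

*If, in addition, $D(\mathcal V^\varepsilon)$ is closed, then for every $c\in\mathbb R^n$,*

$$p(\mathcal V,c)\le d(\mathcal V^\varepsilon,c)\le p(\mathcal V^\varepsilon,c),$$

*and the middle value is attained when finite.*

*Proof.* Let $\bar x$ be feasible for $\mathcal V^\varepsilon$, and hence for $\mathcal V$. Let $y\in\operatorname{co}D(\mathcal V)$. Splitting the multipliers into rank-one matrices, we can write

$$y=\sum_{j=1}^kA^j[v_jv_j^\top]+se_0,\qquad A^j\in\mathcal V,\ s\ge0.$$

[**Reduction to $n$ scenarios**]. Apply the diagonal case of Lemma 2.2 to the matrices $\operatorname{diag}(v_1^\top A_i^1v_1,\dots,v_k^\top A_i^kv_k)$, $i\in I$, and the multiplier $I_k$. After rescaling the $v_j$ and increasing $s$, we may assume $k\le n$. Put $F=\sum_jv_jv_j^\top$ and $E=\operatorname{range}F$. Then $\dim E\le n$.

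[**A single artificial scenario**]. Apply Lemma 2.4 on $E$ to $\mathcal V_i$, obtaining $L_i$ for $i\in I$. Apply it also to $-\mathcal V_i$, obtaining a matrix that we call $-U_i$, for $i\ge1$. Then

$$\langle L_0,F\rangle\le y_0,\qquad\langle L_i,F\rangle\le y_i\le\langle U_i,F\rangle,\quad i\ge1.\tag{2.4}$$

Let $T_0=L_0$. For $i\ge1$, choose $T_i$ on the segment joining $L_i$ and $U_i$ so that $\langle T_i,F\rangle=y_i$. Then $y\in T[F]+\mathbb R_+e_0$.

Let $G\in\mathcal G(E)$. As $A$ ranges over $\mathcal V^\varepsilon$, the number $\langle A_i,G\rangle$ ranges over the interval

$$\big[\,g_{\mathcal V_i}(G)-\varepsilon_i\operatorname{Tr}G,\ -g_{-\mathcal V_i}(G)+\varepsilon_i\operatorname{Tr}G\,\big].$$

By Lemma 2.4 this interval contains $\langle L_i,G\rangle$ and, for $i\ge1$, also $\langle U_i,G\rangle$. So it contains $\langle T_i,G\rangle$. Since $\mathcal V^\varepsilon$ is a product,

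$$\text{for each }G\in\mathcal G(E)\text{ there is }A\in\mathcal V^\varepsilon\text{ with }T[G]=A[G].\tag{2.5}$$

[**Rank reduction**]. Taking $G=vv^\top$ in (2.5) gives $v^\top T(\bar x)v\ge0$ for all $v\in E$. By Lemma 2.2 there is $G\in\mathcal G(E)$ with $y\in T[G]+\mathbb R_+e_0$. By (2.5), $y\in D(\mathcal V^\varepsilon)$.

[**Optimal values**]. Suppose that $D(\mathcal V^\varepsilon)$ is closed. If $p=p(\mathcal V,c)$ is finite, Lemma 2.1(i) gives $(-p,c)\in\overline{\operatorname{co}}\,D(\mathcal V)\subseteq D(\mathcal V^\varepsilon)$. Hence $p\le d(\mathcal V^\varepsilon,c)$ by (2.1), and this is trivial if $p=-\infty$. The other inequality is weak duality. Attainment follows from (2.1) and closedness. □

When only the constant term has a defect, the theorem bounds the gap of the original pair.

**Corollary 2.1.** *Let the uncertainty be independent, with $\beta_1=\dots=\beta_n=0$. Suppose that $A(\bar x)\succeq\delta I_m$ for all $A\in\mathcal V$, where $\delta>0$. If $p(\mathcal V,c)$ is finite, then*

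$$0\le p(\mathcal V,c)-d(\mathcal V,c)\le\frac{9\beta_0}{\delta}\big(c^\top\bar x-p(\mathcal V,c)\big).$$

*Proof.* Let $\varepsilon=(9\beta_0,0,\dots,0)$ and $\mathcal V'=(\varepsilon_0I_m,0,\dots,0)+\mathcal V$. The set $(\mathcal V')^\varepsilon$ is strictly feasible and has the same dual value as $\mathcal V$. Theorem 2.1 gives $p(\mathcal V',c)\le d(\mathcal V,c)$.

If $x$ is feasible for $\mathcal V'$, then $(\delta x+\varepsilon_0\bar x)/(\delta+\varepsilon_0)$ is feasible for $\mathcal V$. Thus $\delta(p(\mathcal V,c)-c^\top x)\le\varepsilon_0(c^\top\bar x-p(\mathcal V,c))$. Now take the supremum over such $x$. □

We next show that the defect is also a lower bound on the enlargement.

**Definition 2.2.** A vector $\varepsilon\in\mathbb R_+^{n+1}$ is a *margin* for $\mathcal V$ if $p(B+\mathcal V,c)\le d(B+\mathcal V^\varepsilon,c)$ for all $c$ and all $B$ such that $B+\mathcal V^\varepsilon$ is strictly feasible.

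Write $\mathcal V(x)=\{A(x):A\in\mathcal V\}$.

**Proposition 2.1.** *Let $\mathcal V$ be compact and convex, possibly coupled. If $\varepsilon$ is a margin for $\mathcal V$, then*

$$\beta(\mathcal V(x))\le\varepsilon_0+\sum_{i=1}^n\varepsilon_i|x_i|\qquad\forall x\in\mathbb R^n.$$

*Proof.* Fix $x$, and denote the right-hand side by $\eta$. Let $g$ and $\varphi$ refer to $\mathcal V(x)$. Let $F=\sum_jv_jv_j^\top$ have trace one, let $E=\operatorname{range}F$, and let $P$ be the orthogonal projector onto $E^\perp$. Let $Q_1=I_m$, and let $Q_0,Q_2,\dots,Q_n\in S^m$ be arbitrary. We claim that some $G\succeq0$ with range in $E$ satisfies

$$\langle Q_i,G\rangle=\langle Q_i,F\rangle,\quad i=1,\dots,n,\tag{2.6}$$

$$g(G)+\langle Q_0,G\rangle\le\sum_j\varphi(v_j)+\langle Q_0,F\rangle+\eta.\tag{2.7}$$

[**Choice of nominal data**]. For $t>0$ define

$$B_0^t=Q_0+tP-t\sum_{i=1}^nx_iQ_i,\qquad B_i^t=tQ_i,\quad i\ge1.$$

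Then $B^t(x)=Q_0+tP$. Increasing $x_1$ by one adds $tI_m$ to this matrix. Since $\mathcal V^\varepsilon$ is bounded, $B^t+\mathcal V^\varepsilon$ is strictly feasible for large $t$.

Choose $A^j\in\mathcal V$ with $v_j^\top A^j(x)v_j=\varphi(v_j)$, and put

$$y^t=\sum_j(B^t+A^j)[v_jv_j^\top],\qquad c^t=(y_1^t,\dots,y_n^t).$$

The affine function $y^t(\cdot)$ is nonnegative on the feasible set of $B^t+\mathcal V$, so $p(B^t+\mathcal V,c^t)\ge-y_0^t$. As $\varepsilon$ is a margin, for large $t$ there are $C^t\in\mathcal V^\varepsilon$ and $G_t\succeq0$ with

$$\langle B_0^t+C_0^t,G_t\rangle\le y_0^t+1/t,\qquad\langle B_i^t+C_i^t,G_t\rangle=y_i^t,\quad i\ge1.\tag{2.8}$$

[**Passage to the limit**]. Dividing the equations in (2.8) by $t$ shows that $\langle Q_i+C_i^t/t,G_t\rangle\to\langle Q_i,F\rangle$. The case $i=1$ shows that $G_t$ stays bounded. Let $G$ be a limit of $G_t$ along a sequence $t\to\infty$. Then (2.6) holds, and $\operatorname{Tr}G=1$.

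Add the relations (2.8) with weights $1,x_1,\dots,x_n$. Since $\langle C^t(x),G_t\rangle\ge g(G_t)-\eta\operatorname{Tr}G_t$ and $\langle P,F\rangle=0$, we obtain

$$t\langle P,G_t\rangle+\langle Q_0,G_t\rangle+g(G_t)-\eta\operatorname{Tr}G_t\le\langle Q_0,F\rangle+\sum_j\varphi(v_j)+1/t.$$

The first term is nonnegative and all the others are bounded. Hence $\langle P,G\rangle=0$, so $G$ has range in $E$. Dropping the first term and passing to the limit gives (2.7).

[**The case $n\ge3$**]. Let $\operatorname{rank}F\le r$. The quadratic forms on $E$ form a space of dimension at most $n$. Choose $Q_2,\dots,Q_n$ so that the restrictions of $Q_1,\dots,Q_n$ span this space. Then (2.6) forces $G=F$, and (2.7) becomes $g(F)-\sum_j\varphi(v_j)\le\eta$. Lemma 2.3(i) gives the conclusion.

[**The case $n=2$**]. Let $F=aa^\top+bb^\top$. By Lemma 2.3(ii), we must show that $\varphi(a)+\varphi(b)-\sum_j\varphi(v_j)\le\eta$. If $F$ has rank one, the left side is zero by homogeneity. Otherwise $a,b$ form a basis of $E$, and we choose $Q_0,Q_2$ with

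$$a^\top Q_0a=-\varphi(a),\quad b^\top Q_0b=-\varphi(b),\quad a^\top Q_2a=b^\top Q_2b=0,\quad a^\top Q_2b=1.$$

By (2.6), $\langle Q_2,G\rangle=0$, so $G=\lambda aa^\top+\mu bb^\top$ with $\lambda,\mu\ge0$. Thus $g(G)\ge\lambda\varphi(a)+\mu\varphi(b)=-\langle Q_0,G\rangle$. The left side of (2.7) is therefore nonnegative, which gives the required inequality. □

**Theorem 2.2. (Optimality of the Margin)** *Let $\mathcal V=\prod_{i\in I}\mathcal V_i$ with each $\mathcal V_i$ compact and convex. Then*

$$\varepsilon_i\ge9\beta_i\ \ \forall i\in I\quad\Longrightarrow\quad\varepsilon\text{ is a margin for }\mathcal V\quad\Longrightarrow\quad\varepsilon_i\ge\beta_i\ \ \forall i\in I.$$

*If $n=2$, or $n\ge m(m+1)/2$, or all the functions $\varphi_{\pm\mathcal V_i}$ are quadratic forms, then $\varepsilon$ is a margin if and only if $\varepsilon_i\ge\beta_i$ for all $i$.*

*Proof.* The defects are translation invariant, so the first implication follows from Theorem 2.1 and Lemma 2.1(iii). In the three special cases, the proof of Theorem 2.1 works with the constant 1, by Lemma 2.4.

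Let $\varepsilon$ be a margin. Proposition 2.1 with $x=0$ gives $\beta_0\le\varepsilon_0$. Taking $x_i=\pm t$ and all other coordinates zero gives $\beta(t^{-1}\mathcal V_0\pm\mathcal V_i)\le t^{-1}\varepsilon_0+\varepsilon_i$. Let $t\to\infty$ and use Lemma 2.3(iii). □

## 3 Uncertainty Sets that Guarantee Strong Duality

In this section we identify the sets for which no enlargement is needed. Coupled uncertainty is allowed.

**Theorem 3.1. (Characterization of the Uncertainty Sets)** *Let $m,n\ge2$, and let $\mathcal V\subseteq(S^m)^{n+1}$ be nonempty, compact and convex. The following are equivalent.*

(i) *$\beta(\mathcal V(x))=0$ for every $x\in\mathbb R^n$.*

(ii) *$D(B+\mathcal V)$ is convex whenever $B+\mathcal V$ is feasible.*

(iii) *Whenever $B+\mathcal V$ is feasible, strong duality holds for $B+\mathcal V$ if and only if $D(B+\mathcal V)$ is closed.*

(iv) *Strong duality holds for $B+\mathcal V$ whenever $B+\mathcal V$ is strictly feasible.*

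*For independent uncertainty, they are also equivalent to*

(v) *$\beta_i=0$ for all $i\in I$.*

*Proof.* Lemma 2.1 gives (ii) ⇒ (iii) ⇒ (iv). If (iv) holds, then $0$ is a margin, so (i) follows from Proposition 2.1. For independent uncertainty, (iv) ⇒ (v) by Theorem 2.2, and (v) ⇒ (ii) by Theorem 2.1.

It remains to prove (i) ⇒ (ii). Condition (i) is translation invariant, so we may take $B=0$. Let $\bar x$ be feasible.

[**The lower envelope**]. By Lemma 2.3(iv), for each $x$ there is $L(x)\in S^m$ with

$$\langle L(x),G\rangle=\min_{A\in\mathcal V}\langle A(x),G\rangle\qquad\forall G\in\mathcal G(\mathbb R^m).\tag{3.1}$$

Taking $G=vv^\top$, we see that $L(x)\preceq A(x)$ for all $A\in\mathcal V$, that $L(\bar x)\succeq0$, and that each function $v^\top L(\cdot)v$ is Lipschitz. By polarization $L$ is Lipschitz. By Rademacher's theorem it is differentiable on a dense set $\Omega$.

[**Tangent scenarios**]. For $u\in\Omega$, define the tuple $T^u$ by $T^u(x)=L(u)+L'(u)(x-u)$. Given $v$, choose $A\in\mathcal V$ with $v^\top A(u)v=v^\top L(u)v$. The affine function $v^\top A(\cdot)v$ majorizes $v^\top L(\cdot)v$ and agrees with it at $u$. It therefore equals $v^\top T^u(\cdot)v$.

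It follows that the tuples $T^u$ are uniformly bounded and that $T^u(x)\succeq L(x)$ for all $x$. Let $\mathcal T$ be their closed convex hull. Then $\mathcal T$ is compact, $T(x)\succeq L(x)$ for all $T\in\mathcal T$ and all $x$, and

$$\min_{T\in\mathcal T}\langle T(x),F\rangle=\langle L(x),F\rangle\qquad\forall x\in\mathbb R^n,\ F\succeq0.\tag{3.2}$$

Indeed, (3.2) holds on $\Omega$, and both sides are continuous in $x$.

[**Separation**]. For a nonempty compact convex set $K\subseteq\mathbb R^{n+1}$,

$$y(x)\ge\min_{z\in K}z(x)\ \ \forall x\quad\Longrightarrow\quad y\in K+\mathbb R_+e_0.\tag{3.3}$$

To see this, suppose $y\notin K+\mathbb R_+e_0$. Separation gives $w$ with $w_0\ge0$ and $w^\top y<\min_{z\in K}w^\top z$. The inequality survives a small increase of $w_0$. Rescaling to $w=(1,x)$ then contradicts the premise.

[**Convexity**]. Let $y=\sum_jA^j[F_j]+se_0\in\operatorname{co}D(\mathcal V)$, and put $F=\sum_jF_j$. Then $y(x)\ge\langle L(x),F\rangle$ for all $x$. By (3.2) and (3.3), $y\in T[F]+\mathbb R_+e_0$ for some $T\in\mathcal T$. Since $T(\bar x)\succeq0$, Lemma 2.2 gives $G\in\mathcal G(\mathbb R^m)$ with $y\in T[G]+\mathbb R_+e_0$. By (3.1),

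$$y(x)\ge\langle T(x),G\rangle\ge\langle L(x),G\rangle=\min_{A\in\mathcal V}\langle A(x),G\rangle\qquad\forall x.$$

Applying (3.3) to $K=\{A[G]:A\in\mathcal V\}$ gives $y\in D(\mathcal V)$. □

**Remark 3.1.** If $n=1$, the first step of the proof of Theorem 2.1 leaves at most one scenario, so $D(\mathcal V)$ is convex for every feasible $\mathcal V$. If $m=1$, then $D(\mathcal V)=\mathbb R_+\mathcal V+\mathbb R_+e_0$ is convex. Note also that Theorem 3.1 concerns all translates. A particular translate can satisfy strong duality although a defect is positive, as in [11, Example 2.1].

For two common classes of sets, the condition is easy to test.

**Corollary 3.1.** (i) *If $\mathcal W=\operatorname{co}\{W_1,\dots,W_k\}$, then $\beta(\mathcal W)=0$ if and only if some $W_j$ satisfies $W_j\preceq W_l$ for all $l$.*

(ii) *If $n\ge3$ and $\mathcal W=\{M_0+\sum_{j=1}^ku_jM_j:\|u\|\le1\}$, then $\beta(\mathcal W)=0$ if and only if $M_1,\dots,M_k$ are multiples of one positive semi-definite matrix.*

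*Proof.* In both cases the stated condition gives $\mathcal W$ a least element, so it is sufficient. Now let $\beta(\mathcal W)=0$.

(i) By Lemma 2.3(iv), $\varphi(v)=v^\top Lv$ for some $L$. The matrices $W_j-L$ are positive semi-definite and their kernels cover $\mathbb R^m$. A finite union of proper subspaces cannot do so. Hence some $W_j$ equals $L$.

(ii) Put $q(v)=(v^\top M_jv)_{j=1}^k$. We may assume $q\not\equiv0$. If $q(v)\ne0$, the minimum defining $\varphi(v)$ is attained only at $u=-q(v)/\|q(v)\|$. Since $r\ge2$, any two vectors have a common minimizer. Thus $q(v)=\|q(v)\|w$ for a fixed unit vector $w$. With $M=\sum_jw_jM_j$ we get $v^\top Mv=\|q(v)\|\ge0$ and $M_j=w_jM$. □

**Example 3.1.** Let $m=n=2$, $c=(1,1)$ and

$$\mathcal V_0=\{\operatorname{diag}(u,1-u):u\in[0,1]\},\quad\mathcal V_1=\{\operatorname{diag}(1,0)\},\quad\mathcal V_2=\{\operatorname{diag}(0,1)\}.$$

The feasible set is $\mathbb R^2_+$, so $p=0$. Every dual feasible $F$ has unit diagonal, so $d=-1$. As $\mathcal V$ is strictly feasible, $D(\mathcal V)$ is closed, and therefore it is not convex.

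These sets are affinely parameterized by positive semi-definite matrices over compact convex parameter sets. So Proposition 4.1 in the March 2012 version of [11], which asserts convexity for such sets, needs a further hypothesis. None of the results quoted in Lemma 2.1 depends on it.

## 4 Tractable Optimistic Duals and Norm Uncertainty

For independent uncertainty, every case covered by Theorem 3.1 has a dual of the form found in [11] for the spectral norm.

**Theorem 4.1.** *Let $\mathcal V=\prod_{i\in I}\mathcal V_i$ be compact, convex and feasible, with $\beta_i=0$ for all $i$. There are matrices $L_i$ ($i\in I$) and $U_i$ ($i\ge1$) such that, for all $v$,*

$$v^\top L_iv=\min_{W\in\mathcal V_i}v^\top Wv,\qquad v^\top U_iv=\max_{W\in\mathcal V_i}v^\top Wv.$$

*For every $c$,*

$$d(\mathcal V,c)=\sup_{F\succeq0}\{-\langle L_0,F\rangle:\langle L_i,F\rangle\le c_i\le\langle U_i,F\rangle,\ i=1,\dots,n\}.\tag{4.1}$$

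*If $D(\mathcal V)$ is closed, this value equals $p(\mathcal V,c)$.*

*Proof.* The matrices exist by Lemma 2.3(iv). For $A\in\mathcal V$ we have $L_i\preceq A_i$ for all $i$ and $A_i\preceq U_i$ for $i\ge1$. This gives "$\le$" in (4.1).

Conversely, let $F$ be feasible in (4.1), and put $y=(\langle L_0,F\rangle,c)$. Then (2.4) holds. By Lemma 2.3(iv), the argument following (2.4) applies with $E=\mathbb R^m$ and $\varepsilon=0$. It gives $y\in D(\mathcal V)$, which proves "$\ge$". The last assertion follows from Theorem 3.1. □

Now let $\mathcal N$ be a unitarily invariant matrix norm. Put $\nu_k=\mathcal N(\operatorname{diag}(I_k,0))$, and normalize so that $\nu_1=1$. Consider the independent uncertainty

$$\mathcal V_i=\{\bar A_i+\Delta:\Delta\in S^m,\ \mathcal N(\Delta)\le\rho_i\},\qquad\rho_i\ge0,\ i\in I.\tag{4.2}$$

**Theorem 4.2. (Unitarily Invariant Norms)** *For the sets (4.2), $\varepsilon$ is a margin if and only if*

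$$\varepsilon_i\ge\rho_i(1-1/\nu_r)\qquad\forall i\in I.$$

*If some $\rho_i$ is positive, then strong duality holds for all strictly feasible choices of $\bar A$ if and only if $\nu_r=1$. In that case, for each such $\bar A$, the common value is given by (4.1) with $L_i=\bar A_i-\rho_iI_m$ and $U_i=\bar A_i+\rho_iI_m$.*

*Proof.* Let $\mathcal W=\{\Delta\in S^m:\mathcal N(\Delta)\le\rho\}=-\mathcal W$. The norm $\mathcal N$ is monotone in the singular values. Hence it dominates the spectral norm, with equality on rank-one matrices. Thus $\varphi(v)=-\rho\|v\|^2$, which is a quadratic form.

We claim that $\beta(\mathcal W)=\rho(1-1/\nu_r)$. For $n=2$ both sides vanish. Let $n\ge3$ and $\dim E=r$, and let $P_E$ be the orthogonal projector onto $E$. The matrix $-\rho P_E/\nu_r$ belongs to $\mathcal W$, which gives "$\le$". Conversely, suppose that $\Delta\in\mathcal W$ satisfies $v^\top\Delta v\le-\tau\|v\|^2$ on $E$, with $\tau>0$. By the Courant–Fischer theorem, $\Delta$ has $r$ singular values that are at least $\tau$. So $\rho\ge\tau\nu_r$, which gives "$\ge$".

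The assertions now follow from Theorems 2.2, 3.1 and 4.1. □

**Example 4.1.** Suppose that some $\rho_i$ is positive.

(1) For the spectral norm, $\nu_r=1$, and we recover [11, Theorem 3.1].

(2) For the Schatten $q$-norm with $1\le q<\infty$, the least margin is $\varepsilon_i=\rho_i(1-r^{-1/q})$. In particular, for Frobenius balls the Slater condition guarantees strong duality when $n=2$, but not when $n\ge3$.

(3) For $\Gamma\ge1$, consider the perturbations satisfying

$$\|\Delta\|_{\rm spec}\le\rho_i,\qquad\sum_{k=1}^m|\lambda_k(\Delta)|\le\Gamma\rho_i.$$

This is a spectral version of the budgeted uncertainty of Bertsimas and Sim [6]. Here $\nu_r=\max\{1,r/\Gamma\}$. So the Slater condition guarantees strong duality for all nominal data exactly when $\Gamma\ge r$. With $n=100$ variables, the budget $\Gamma=13$ suffices however large $m$ is. For $r\le\Gamma<m$ and $\rho_i>0$, the set $\mathcal V_i$ has no least element, because it does not contain $\bar A_i-\rho_iI_m$.

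**Remark 4.1. (Relation to known results)** For fixed centers and radii, all the sets (4.2) have the same robust counterpart. Its tractability is known from the spectral norm case [3, 11]. Their optimistic duals can differ, and Theorem 4.2 determines when the dual is exact for all strictly feasible centers.

## 5 Conclusion and Further Research

For compact convex uncertainty, we have characterized the sets whose characteristic cone is convex for all feasible nominal data. The condition involves only the Loewner order on subspaces of dimension $\max\{r,2\}$. For independent uncertainty, the amount by which the condition fails determines the enlargement needed in the optimistic dual, within a factor of 9.

Three questions remain open. We do not know the best constant in Theorem 2.2 outside the cases where it is 1. For coupled uncertainty, Proposition 2.1 gives a lower bound on margins, but we have proved a converse only when the defect is zero. Finally, our arguments use compactness, so they do not cover the unbounded closed convex sets allowed in [11].

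## Appendix: Estimates for the Order Defect

Throughout, $g$, $\varphi$ and $\beta$ refer to a fixed set $\mathcal W$. We start with a standard use of Helly's theorem from Chebyshev approximation.

**Lemma A.1.** *Let $E$ be a subspace of dimension $k\ge1$, let $N=k(k+1)/2$, and let $\gamma\ge0$. Suppose that*

$$\sum_j\varphi(u_j)-\sum_l\varphi(v_l)\le\gamma\operatorname{Tr}F$$

*whenever $F=\sum_ju_ju_j^\top=\sum_lv_lv_l^\top$, where the vectors lie in $E$ and number at most $N+1$ in total. Then some $L\in S^m$ satisfies $\varphi(v)\le v^\top Lv\le\varphi(v)+\gamma\|v\|^2$ on $E$.*

*Proof.* For each unit vector $v\in E$, the two inequalities define a closed convex set in the $N$-dimensional space of quadratic forms on $E$. A suitable finite subfamily has bounded intersection. By Helly's theorem, it suffices to show that any $N+1$ of these sets meet.

Suppose that the sets for $w_1,\dots,w_{N+1}$ do not meet. Then the subspace $\{(w_j^\top Lw_j)_j:L\in S^m\}$ misses the box $\prod_j[\varphi(w_j),\varphi(w_j)+\gamma]$. Strict separation gives numbers $\lambda_j$ with $\sum_j\lambda_jw_jw_j^\top=0$ and

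$$\sum_{\lambda_j>0}\lambda_j\varphi(w_j)>\sum_{\lambda_j<0}|\lambda_j|\big(\varphi(w_j)+\gamma\big).$$

The vectors $|\lambda_j|^{1/2}w_j$, grouped by the sign of $\lambda_j$, contradict the hypothesis. □

*Proof of Lemma 2.3.* In (i) and (ii), denote the supremum by $\gamma$. Clearly $\gamma\ge0$. Given $F$, take $L$ as in (2.3) on a subspace containing $\operatorname{range}F$. Then $\langle L,F\rangle\le\sum_j\varphi(v_j)+\beta$. In (i) we have $g(F)\le\langle L,F\rangle$, and in (ii) we have $\varphi(a)+\varphi(b)\le\langle L,F\rangle$. Hence $\gamma\le\beta$ in both cases.

(i) Fix $E$ of dimension $r$. The set $K=\operatorname{co}\{(vv^\top,\varphi(v)):v\in E,\ \|v\|=1\}$ is compact and convex. By the minimax theorem,

$$\min_{L\in\mathcal W}\max_{(F,t)\in K}\big(\langle L,F\rangle-t\big)=\max_{(F,t)\in K}\big(g(F)-t\big)\le\gamma.$$

A minimizing $L$ satisfies (2.3) with $\gamma$ in place of $\beta$. So $\beta\le\gamma$.

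(ii) We check the hypothesis of Lemma A.1 for a plane $E$. At most four vectors occur. If $\operatorname{rank}F\le1$, the two sums agree by homogeneity. If $\operatorname{rank}F=2$, each sum has exactly two terms, and the inequality follows from the definition of $\gamma$. So $\beta\le\gamma$.

(iii) This follows from (i) and (ii), since $g_{M+t\mathcal W}=\langle M,\cdot\rangle+tg_{\mathcal W}$ and $g_{\mathcal W+\mathcal W'}=g_{\mathcal W}+g_{\mathcal W'}$.

(iv) First note that, for every $n\ge2$,

$$g(F)-\beta\operatorname{Tr}F\le\sum_j\varphi(v_j)\le g(F)\quad\text{if }F=\sum_jv_jv_j^\top\text{ has rank at most }r.\tag{A.1}$$

The right inequality is immediate from the definitions. The left one follows from (i) if $n\ge3$, and from homogeneity if $n=2$, when $r=1$.

Suppose that $\beta=0$. By (2.3), $\varphi$ is a quadratic form on each plane. Hence $\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v)$ for all $u,v$. A continuous solution of this equation on $\mathbb R^m$ is a quadratic form, by the argument of Jordan and von Neumann [12]. So $\varphi(v)=v^\top Lv$, and (A.1) gives $g=\langle L,\cdot\rangle$ on $\mathcal G(\mathbb R^m)$. The converse follows from (i) and (ii). □

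In the next proof, an additivity error is accumulated over successive groupings of a sum. A similar device appears in work on the three-space problem [9]. Here Gaussian averages allow us to compare two different decompositions of one matrix.

*Proof of Lemma 2.4.* We may assume $E\ne\{0\}$. The inequality $\langle L,G\rangle\le g(G)$ follows from $v^\top Lv\le\varphi(v)$ on $E$, so it needs no separate proof.

[**Cases with constant 1**]. If $\varphi(v)=v^\top Lv$ for all $v$, use this $L$ and (A.1). If $n=2$ or $r=m$, Definition 2.1 gives a matrix $L'$ satisfying (2.3) on a subspace containing $E$. For $G\in\mathcal G(E)$ we have $g(G)\le\langle L',G\rangle$, because $\operatorname{rank}G\le1$ in the first case and $L'\in\mathcal W$ in the second. Take $L=L'-\beta I_m$.

From now on, let $2\le r<m$. Maximality of $r$ gives $n\le r(r+3)/2$. Thus $n\le5$ if $r=2$, and $n\le r^2$ if $r\ge3$. In both cases,

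$$n(n+1)/2+1\le r^4.\tag{A.2}$$

[**Gaussian averaging**]. Let $w_1,\dots,w_r\in\mathbb R^m$. The matrix $\sum_jw_jw_j^\top$ has rank at most $r$. It is also the sum of the matrices $z_\sigma z_\sigma^\top$, where $z_\sigma=2^{-r/2}\sum_j\sigma_jw_j$ and $\sigma\in\{-1,1\}^r$. Applying (A.1) to both decompositions gives

$$\Big|\,2^{-r}\sum_\sigma\varphi\Big(\sum_j\sigma_jw_j\Big)-\sum_j\varphi(w_j)\Big|\le\beta\sum_j\|w_j\|^2.\tag{A.3}$$

For $F\succeq0$, let $\Phi(F)=\mathbb E\,\varphi(X_F)$, where $X_F$ is a centered Gaussian vector with covariance $F$. This is finite because $\varphi$ has quadratic growth. By homogeneity, $\Phi(vv^\top)=\varphi(v)$.

In (A.3), let the $w_j$ be independent centered Gaussian vectors with covariances $F_j\succeq0$ of arbitrary rank. For each $\sigma$, the vector $\sum_j\sigma_jw_j$ is centered Gaussian with covariance $\sum_jF_j$. Taking expectations, we obtain

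$$\Big|\Phi\Big(\sum_{j=1}^rF_j\Big)-\sum_{j=1}^r\Phi(F_j)\Big|\le\beta\sum_{j=1}^r\operatorname{Tr}F_j.\tag{A.4}$$

[**Four groupings**]. Let $F=\sum_jv_jv_j^\top$ have at most $r^4$ terms, and add zero terms to make exactly $r^4$. Group the terms $r$ at a time, four times in succession. By (A.4), each round contributes a total error of at most $\beta\operatorname{Tr}F$. Hence

$$\Big|\Phi(F)-\sum_j\varphi(v_j)\Big|\le4\beta\operatorname{Tr}F.$$

Since $\Phi(F)$ depends only on $F$, the sums for two such decompositions of $F$ differ by at most $8\beta\operatorname{Tr}F$.

By (A.2), Lemma A.1 applies to $E$ with $\gamma=8\beta$. Subtracting $8\beta I_m$ from the resulting matrix, we get $L$ with

$$\varphi(v)-8\beta\|v\|^2\le v^\top Lv\le\varphi(v)\qquad\forall v\in E.$$

Finally, let $G=\sum_jv_jv_j^\top\in\mathcal G(E)$. Then (A.1) gives

$$\langle L,G\rangle\ge\sum_j\varphi(v_j)-8\beta\operatorname{Tr}G\ge g(G)-9\beta\operatorname{Tr}G.\qquad\square$$
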